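# How Much More Does a Patient Newsvendor Stock?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian newsvendor who cannot observe lost sales stocks extra units in order to learn. We ask how large her optimal order can become as the number $N$ of undiscounted periods grows. Demand is continuous with finite predictive variance, the critical fractile is fixed, and orders are measured in predictive standard deviations above the predictive mean. Over all demand families and priors, the largest optimal order is $\Theta(N^{1/6})$. For families with monotone likelihood ratio it is $O(\sqrt{\log N})$. If the densities are also unimodal, it is at most a constant depending only on the critical fractile, for every prior and every horizon. The last two results follow from a bound on the value, over the whole horizon, of one free uncensored observation.

Key words: Bayesian inventory control, censoring, value of information, likelihood ratio ordering, coupling

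A retailer who overstocks in order to observe demand pays once and uses the observation in every later period. Her total loss from not knowing the demand distribution typically grows without bound with the horizon. One might therefore expect a sufficiently patient retailer to pay any price for a good first observation. This paper examines whether she will.

Ding and Puterman (1998) showed for two periods that the optimal first order is at least the myopic order, assuming that the demand family is likelihood ratio increasing. They explained the excess by a marginal value of information added to the shortage penalty, and listed the finiteness of the optimal order among their open questions. For a fixed horizon, finiteness is easy (Lemma 1 below). Our question is whether the order stays bounded as the horizon grows.

The tendency to stock more was noted earlier by Harpaz, Lee and Winkler (1982). Its extension to all finite horizons is treated by Ding, Puterman and Bisi (2002), Lu, Song and Zhu (2008), Chen and Plambeck (2008) and Bensoussan, Çakanyıldırım and Sethi (2009). It needs no likelihood ratio hypothesis, because a larger order always gives a more informative observation. Quantitative results mostly concern conjugate models. Lariviere and Porteus (1999) and Bisi, Dada and Tokdar (2011) obtained recursions for such models, Besbes, Chaneton and Moallemi (2022) bounded the loss of the myopic policy, and Chuang and Kim (2023) related the excess order to the posterior index of dispersion. The closest work is Chen (2010), who derived upper bounds on the optimal level for general priors in a nonperishable model, with simpler versions under likelihood ratio ordering. Those bounds are computed for a given horizon. We know of no earlier bound for general priors that is shown to be uniform in the horizon, and of no earlier growth rate.

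We show that the likelihood ratio hypothesis, though unnecessary for the lower bound, is decisive for the upper bound. Throughout, demand is continuous with finite predictive variance. Without the hypothesis, the optimal order can lie of order $N^{1/6}$ standard deviations above the mean, and no further. With it the bound falls to $O(\sqrt{\log N})$, and to a constant when the densities are unimodal. No smoothness, conjugacy or common support is assumed.

Section 1 gives the model and Section 2 treats general families. The key result is proved in Section 3 and interpreted in Section 4. Section 5 contains the examples behind the lower bounds, and Section 6 concludes.

## 1 The Censored Newsvendor with a Long Horizon

### 1.1 Costs and Regret

Given $\theta$, the demands $X_1,X_2,\ldots$ are non-negative and iid with density $f(x|\theta)$ and distribution function $F(x|\theta)$. The parameter has prior $\pi$. We write $E_\theta$ and $P_\theta$ for expectation and probability given $\theta$. The marginal (predictive) distribution $M$ of one demand has mean $\mu=\mu(\pi)$ and standard deviation $s=s(\pi)<\infty$.

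In each period the newsvendor orders $y$ and observes the sales $\min(X,y)$. No stock is carried over. The unit cost $c$, salvage value $h$ and shortage penalty $p$ satisfy $h<c<p$. Let
$$k=\frac{p-c}{p-h},\qquad \kappa=\min(k,1-k).$$
*The letter $C$ denotes constants that depend only on $k$ and may change from line to line.*

The cost of a period with demand $x$ is $cx+(p-h)\ell(x,y)$, where $\ell(x,y)=(1-k)(y-x)^++k(x-y)^+$. Let $y_\theta$ be the smallest solution of $F(y|\theta)=k$. Minimizing expected cost is equivalent to minimizing the expected sum of the *regrets*
$$\rho(\theta,y)=E_\theta\ell(X,y)-E_\theta\ell(X,y_\theta)=\int_{y_\theta}^y[F(x|\theta)-k]\,dx .$$
The regret is non-negative and convex in $y$, and
$$\rho(\theta,y)\le|y-y_\theta|,\qquad \kappa y_\theta^2\le E_\theta X^2. \tag{1}$$
Since $E\ell(X,y)=(1-k)(y-\mu)+E(X-y)^+$ and $0\le E\ell(X,y_\theta)\le E\ell(X,\mu)\le s/2$, we also have
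$$|E\rho(\theta,y)-(1-k)(y-\mu)|\le s/2\qquad\text{for } y\ge\mu. \tag{2}$$

Negative orders may be allowed, because ordering zero dominates them. We are then free to change the origin and unit of the demand axis, and (1) and (2) remain valid.

### 1.2 The Value of One Observation

Let $v_N(\pi)$ be the minimal expected total regret over $N$ periods, with $v_0=0$. Then
$$v_N(\pi)=\min_y\big\{E\rho(\theta,y)+E\,v_{N-1}\big(\pi(\cdot\,|\min(X_1,y))\big)\big\}. \tag{3}$$
The expression in braces tends to infinity with $y$. It is also continuous: capping later orders at a high level costs arbitrarily little, and under a cap a small change in $y$ alters the continuation only on an event of small probability. So optimal policies exist, and randomization does not improve on them. Let $y^*(N,\pi)$ denote any minimizer in (3).

The value of one free uncensored observation $Z$, drawn from $f(\cdot|\theta)$ before the first period, is
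$$\Delta_N(\pi)=v_N(\pi)-E\,v_N(\pi(\cdot|Z)).$$
Always ordering $\mu$ shows that $0\le\Delta_N\le v_N\le Ns/2$.

**Lemma 1.** *$(1-k)\,[y^*(N,\pi)-\mu]\le s+\Delta_{N-1}(\pi)$.*

*Proof.* Ordering $\mu$ and ignoring the sales gives $v_N(\pi)\le s/2+v_{N-1}(\pi)$. Demand is more informative than sales, so $v_N(\pi)\ge E\rho(\theta,y^*)+Ev_{N-1}(\pi(\cdot|Z))$. Combine these with (2). ∎

## 2 The Optimal Order for General Demand Families

The myopic order is at most $\mu+s\sqrt{k/(1-k)}$, by Cantelli's inequality. The corresponding statement for the optimal order is as follows.

**Theorem A.** *Fix $k\in(0,1)$.*

*i) For every family of densities, every prior with $s<\infty$ and every $N$,*
$$y^*(N,\pi)\le\mu+CsN^{1/6}.$$

*ii) There is $\alpha>0$, depending only on $k$, such that for every large $N$ some model with two parameter values has $y^*(N,\pi)\ge\mu+\alpha sN^{1/6}$.*

*iii) There is a single model with $s<\infty$ in which $\sup_N y^*(N,\pi)=\infty$.*

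*Proof.* Parts ii) and iii) are proved in Section 5. For i), normalize so that $\mu=0$ and $s=1$. Put $Y=y^*(N,\pi)$ and assume $Y\ge1$. Let $\sigma$ be an optimal policy with first order $Y$, and let $G(\theta)$ be its expected regret in periods $2,\ldots,N$ given $\theta$. By (2),
$$v_N(\pi)\ge(1-k)Y-\tfrac12+EG(\theta). \tag{4}$$

[*Step 1*] Let $\lambda=\sqrt{8/\kappa}$. We use the gradient rule of Huh and Rusmevichientong (2009). It starts at $0$ and moves from $y$ to the projection of $y-\lambda N^{-1/2}(1\{X<y\}-k)$ on $[-\lambda,\lambda]$.

If $|y_\theta|\le\lambda$, its expected regret over $N$ periods is at most $\lambda\sqrt N$. This follows by expanding the squared distance to $y_\theta$, summing over periods, and using $\rho(\theta,y)\le[F(y|\theta)-k](y-y_\theta)$. For any $\theta$, its regret is at most $N(\lambda+|y_\theta|)$.

[*Step 2*] Consider the following competing policy, cut off after period $N$. Order $\lambda$ for $m=\lceil2\kappa^{-2}\log N\rceil$ periods. Raise an *alarm* if at least $\kappa m/2$ of these demands fall outside $(-\lambda,\lambda)$, which the sales reveal. (We may assume $N\ge2$, by Lemma 1.)

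After an alarm, run $\sigma$ from its beginning. Otherwise order $Y/4$. If there is no stockout, the sales are those that $\sigma$ would have seen in its first period, and we continue as $\sigma$ would. If there is a stockout, use the gradient rule.

[*Step 3*] By Chebyshev's and Markov's inequalities, the alarm has probability at most $1/4$. If $|y_\theta|>\lambda$, each demand falls outside $(-\lambda,\lambda)$ with probability at least $\kappa$, so Hoeffding's inequality gives $P_\theta(\text{no alarm})\le1/N$. The expected regret of the competitor has the following parts.

- The first $m$ periods contribute at most $m(\lambda+1)$.
- The order $Y$ contributes at most $(1-k)Y/4+1$, since $\rho(\theta,Y)\le(1-k)Y+E_\theta|X|$.
- The order $Y/4$ contributes at most $(1-k)Y/4+1/2$.
- The two continuations of $\sigma$ together contribute at most $EG(\theta)$, since the alarm is independent of later demands given $\theta$.
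- The gradient rule contributes at most $16Y^{-2}\lambda\sqrt N+\lambda+\kappa^{-1/2}$, by Chebyshev's inequality and (1).

Comparison with (4) gives $Y\le C\log N+C\sqrt N/Y^2$. Hence $Y\le CN^{1/6}$. ∎

## 3 The Key Result

In this section $\theta$ is real and the family is *likelihood ratio increasing*, that is,
$$f(x'|\theta')f(x|\theta)\ge f(x|\theta')f(x'|\theta)\qquad\text{for } x<x',\ \theta<\theta'. \tag{5}$$

Our plan is to let a newsvendor with no free observation imitate one who has it. She uses a randomizing device which assigns an imaginary observation to every $\theta$, and usually assigns the same one to nearby values. When all plausible values of $\theta$ agree, she acts as if she had made that observation. The next proposition shows that, under (5), orders of ordinary size are enough to bring about such agreement.

Fix a countable set $\Theta_0$ of parameters whose densities are $L^1$-dense in the family.

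**Proposition 1.** *Assume (5) and fix a level $b$.*

*i) If $u=F(b|\theta)\in(0,1)$ and $u'=F(b|\theta')$, then*
$$\tfrac12\int|f(x|\theta)-f(x|\theta')|\,dx\le\frac{|u-u'|}{\min(u,1-u)}.$$

*ii) Let $I\subset[k/8,7k/8]$ be an open interval such that $A=\{\theta:F(b|\theta)\in I\}$ is not empty. Let $\underline f$ and $\bar f$ be the pointwise infimum and supremum of the densities over $A\cap\Theta_0$. Then $\underline f\le f(\cdot|\theta)\le\bar f$ almost everywhere for each $\theta\in A$, and $\int(\bar f-\underline f)\le16|I|/k$.*

*Proof.* i) Let $F_1$ and $F_2$ belong to the smaller and the larger parameter, and write $\bar F_i=1-F_i$. Integrating (5) shows that $F_2\le F_1$, and that $F_2/F_1$ and $\bar F_2/\bar F_1$ are non-decreasing. By (5) the densities cross once, at some $x_0$, so the left side equals $F_1(x_0)-F_2(x_0)$. If $x_0\ge b$, this is at most
$$1-\frac{F_2(x_0)}{F_1(x_0)}\le1-\frac{F_2(b)}{F_1(b)}\le\frac{|u-u'|}{u}.$$
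If $x_0<b$, it is at most
$$1-\frac{\bar F_1(x_0)}{\bar F_2(x_0)}\le1-\frac{\bar F_1(b)}{\bar F_2(b)}\le\frac{|u-u'|}{1-u}.$$

ii) Take $\theta_1<\cdots<\theta_r$ in $A$. The maximum of their densities minus the minimum is at most $\sum_i|f(\cdot|\theta_{i+1})-f(\cdot|\theta_i)|$. By i) and the monotonicity of $F(b|\cdot)$, this sum has integral at most $16|I|/k$. Monotone convergence gives the bound. Since $I$ is open, each density from $A$ is an $L^1$ limit of densities from $A\cap\Theta_0$, which gives the bracketing. ∎

The randomizing device is a known coupling; see Kleinberg and Tardos (2002), Li and El Gamal (2018) and Angel and Spinka (2019). Let $\Pi$ be a unit rate Poisson process of points $(x,w,\tau)$ in $\mathbb R\times(0,\infty)^2$. For $\phi\ge0$ with $0<\int\phi<\infty$, the *first point under* $\phi$ is the point with least $\tau$ among those with $w<\phi(x)$. Its coordinates $(x,w)$ are uniform on the region under $\phi$. This gives the following lemma at once.

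**Lemma 2.** *The $x$-coordinate of the first point under a density has that density. In the setting of Proposition 1 ii), call $A$ unanimous if the first point under $\bar f$ lies under $\underline f$. This fails with probability at most $16|I|/k$. For each $\theta\in A$, almost surely on the event of unanimity, that point is also the first point under $f(\cdot|\theta)$.*

Our use of the coupling, to manufacture one random variable from coin tosses of unknown bias, is in the spirit of the Bernoulli factories of Nacu and Peres (2005). Here we must also pay for the tosses and recover from mistakes.

The cost of the imitation depends on how flat $F$ is near the critical fractile. Let $d_\theta(x)=|F(x|\theta)-k|$, and for $1\le N\le\infty$ define
$$g_N(\theta)=\int_{\{0<d_\theta<\kappa/2\}}\sqrt{1+\log\min\{N,\,1/d_\theta(x)\}}\;dx,\qquad S_N(\pi)^2=s^2+E\,g_N(\theta)^2 .$$

**Proposition 2.** *Always $S_N(\pi)\le Cs\sqrt{1+\log N}$. If every $f(\cdot|\theta)$ is unimodal, then $S_\infty(\pi)\le Cs$.*

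*Proof.* Let $s_\theta^2$ be the variance of demand given $\theta$, so that $Es_\theta^2\le s^2$. A point $x$ with $d_\theta(x)<\kappa/2$ has mass at least $\kappa/2$ on each side. By Chebyshev's inequality such points fill an interval of length at most $Cs_\theta$. This gives the first claim.

If the density is unimodal, it is at most $f(x|\theta)$ on one side of $x$. At least $\kappa/4$ of the mass on that side lies within $2s_\theta/\sqrt\kappa$ of the mean. Hence $f(x|\theta)\ge\kappa^{3/2}/(16s_\theta)$. The substitution $u=F(x|\theta)$ now gives
$$g_\infty(\theta)\le Cs_\theta\int_0^1\sqrt{1+\log(1/|u-k|)}\,du\le Cs_\theta. \qquad ∎$$

**Theorem B.** *Assume (5). For every prior with $s<\infty$ and every $N$,*
$$\Delta_N(\pi)\le C\,S_N(\pi)\qquad\text{and}\qquad y^*(N,\pi)-\mu\le C\,S_N(\pi),$$
*where $C$ depends only on $k$. In particular, both left sides are*

*i) at most $Cs\sqrt{1+\log N}$;*

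*ii) at most $Cs$, for all $N$, if the densities are unimodal;*

*iii) bounded in $N$ whenever $E\,g_\infty(\theta)^2<\infty$.*

*Proof.* By Lemma 1 and Proposition 2, it suffices to show that $\Delta_n\le CS_N$ for all $n\le N$. Fix $N$ and the family. Let $D$ be the supremum of $\Delta_n(\pi)/S_N(\pi)$ over $n\le N$ and all priors with $s<\infty$. We know that $D\le N/2$. We will show that
$$D\le C(1+D)^{1/4}, \tag{6}$$
which bounds $D$ in terms of $k$ alone.

Fix $n\le N$ and $\pi$, and normalize so that $\mu=0$ and $S_N(\pi)=1$. Put
$$\nu^2=1+E_\theta X^2+g_N(\theta)^2 .$$
Then $E\nu^2=2$, and $|y_\theta|\le\nu/\sqrt\kappa$ by (1).

[*Step 1: The policy.*] For each $z$, let $\sigma_z$ be an optimal $n$-period policy for the prior $\pi(\cdot|z)$. We regard $\sigma_z$ as an *adviser* who keeps a private history. It requests an order, and moves to its next period only when it is told the resulting sales.

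The newsvendor generates $\Pi$ independently of $\theta$ and the demands. Let $Z$ be the $x$-coordinate of the first point under $f(\cdot|\theta)$. She does not know $Z$, but by Lemma 2 it has the law of a free observation.

Let $\epsilon_t=\sqrt{3\log t/t}$. Choose $m\ge3$, depending only on $k$, so that $\epsilon_t<k\kappa/48$ for all $t\ge m$.

The policy works in rounds $j=1,2,\ldots$. Round $j$ opens with a *probe*, a period in which she orders $j^2$. Let $b=b_j$ be the sales in that period. Number the later periods of the round $t=0,1,\ldots$. All their orders will be at least $b$, so she sees whether each demand is below $b$. Let $\hat u_t$ be the fraction of the first $t$ demands after the probe that are below $b$. For $t<m$ she orders $b$. At the start of period $t\ge m$ she proceeds as follows.

a) If $\hat u_t\notin[k/4,3k/4]$, the round ends and this period becomes the next probe.

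b) Otherwise she forms $A_t=\{\theta':|F(b|\theta')-\hat u_t|<\epsilon_t\}$. Suppose that $A_t$ is non-empty and unanimous, with common $x$-coordinate $z$, and that the current request $y$ of $\sigma_z$ is at most $t^4$. Then she *consults* $\sigma_z$: she orders $\max(y,b)$ and reports $\min(X,y)$ to that adviser only.

c) In all other cases she *waits*. She picks $\hat\theta\in\Theta_0$ minimizing $|F(b|\hat\theta)-\hat u_t|$ to within $t^{-1/2}$, and orders $\max\{b,\min(y_{\hat\theta},t^4)\}$.

The rounds, the levels $b_j$ and the sets $A_t$ depend on the demands alone and not on $\Pi$. We define them for the infinite demand sequence, although the policy stops after $n$ periods. Let $J$ be the number of rounds, and put
$$T=\sum_{j\le J}\big(j^2+|b_j|+\nu\big).$$

Within a round, write $u=F(b|\theta)$. Call a period $t\ge m$ *misleading* if $|\hat u_t-u|\ge\epsilon_t$, and *sound* otherwise. Given $\theta$ and the demands up to and including the probe, Hoeffding's inequality gives
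$$P(|\hat u_t-u|\ge\epsilon_t)\le2t^{-6}. \tag{7}$$
In a sound period of the round we have $\theta\in A_t$ and $k/8<u<7k/8$. In particular $b<y_\theta$.

[*Step 2: There are few rounds.*] Fix $\theta$ and let $j\ge j_0=\lceil(\nu/\sqrt\kappa)^{1/2}\rceil$, so that $j^2\ge y_\theta$. With probability $k/4$, the demand $X$ in the probe satisfies $3k/8\le F(X|\theta)\le5k/8$, and then $b=X$. In that case (7) shows that the round never ends with probability at least $1/2$. Hence $P_\theta(J\ge j_0+i)\le(1-k/8)^i$.

Also $|b_j|\le|X|$, and the probe demand is a fresh draw given that round $j$ begins. By Minkowski's inequality,
$$(E_\theta T^2)^{1/2}\le\sum_jP_\theta(J\ge j)^{1/2}(j^2+2\nu)\le C\nu^{3/2}.$$
Therefore
$$ET^{4/3}\le C\,E\nu^2\le C. \tag{8}$$

[*Step 3: The correct adviser.*] Whether $\sigma_Z$ is consulted in a period is determined by $\theta$, $\Pi$ and the earlier demands. Take the demands of the periods in which it is consulted, and complete them to a sequence of length $n$ with fresh draws. Given $(\theta,\Pi)$, this sequence is iid with density $f(\cdot|\theta)$. Let $\tilde y_1,\ldots,\tilde y_n$ be the requests of $\sigma_Z$ along it. Then
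$$E\sum_{i=1}^n\rho(\theta,\tilde y_i)=E\,v_n(\pi(\cdot|Z)). \tag{9}$$

By Lemma 2, the only adviser that can be consulted in a sound period is $\sigma_Z$. Raising its request to $b<y_\theta$ does not increase regret. So (9) bounds the expected regret of all sound consulting periods. It follows that $\Delta_n(\pi)$ is at most the expected regret of the remaining periods.

We also need to bound the requests. Let $\pi_i$ be the adviser's posterior when it requests $\tilde y_i$, and let $H_i=\int\nu^2d\pi_i$. Both $|\mu(\pi_i)|$ and $S_N(\pi_i)$ are at most $\sqrt{H_i}$. Lemma 1 and the definition of $D$ give
$$\tilde y_i\le\mu(\pi_i)+\frac{1+D}{1-k}\,S_N(\pi_i)\le C(1+D)\sqrt{H_i}.$$
The $H_i$ form a non-negative martingale with mean 2, so $P(\max_iH_i>x^2)\le2/x^2$. Thus $W=\max(1,|y_\theta|,\tilde y_1,\ldots,\tilde y_n)$ satisfies
$$EW\le C(1+D). \tag{10}$$

[*Step 4: Probes and misleading periods.*] By (1), the probe of round $j$ and the next $m$ periods have total regret at most $C(j^2+|b_j|+\nu)$. In a period $t\ge m$ the order lies between $b$ and $\max(b,t^4)$, so its regret is at most $|b|+t^4+|y_\theta|$. By (7), the misleading periods of the round have conditional expected regret at most $C(|b|+\nu)$. Summed over rounds, all these periods contribute at most $C\,ET$.

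[*Step 5: Sound waiting periods.*] In such a period, $|F(b|\hat\theta)-u|\le2|\hat u_t-u|+t^{-1/2}$. Proposition 1 i) gives
$$d_\theta(y_{\hat\theta})=|F(y_{\hat\theta}|\theta)-F(y_{\hat\theta}|\hat\theta)|\le\xi_t,\qquad\text{where } \xi_t=\frac8k\big(2|\hat u_t-u|+t^{-1/2}\big).$$
Soundness gives $\xi_t\le24\epsilon_t/k<\kappa/2$. Every $x$ between $y_\theta$ and $y_{\hat\theta}$ has $d_\theta(x)\le\xi_t$, so
$$\rho(\theta,y_{\hat\theta})\le R_t,\qquad\text{where } R_t=\int_{\{0<d_\theta<\kappa/2\}}d_\theta(x)\,1\{d_\theta(x)\le\xi_t\}\,dx\le g_N(\theta).$$

First consider the periods with $t^4<W$. There are at most $W^{1/4}$ of them in each round. The order lies between $b$ and $y_{\hat\theta}$, so by convexity its regret is at most $|b|+|y_\theta|+g_N(\theta)$. On every sample path, these periods contribute at most $CTW^{1/4}$.

Now let $t^4\ge W$. The order is the projection of $y_{\hat\theta}$ on the interval $[b,t^4]$, which contains $y_\theta$. Its regret is therefore at most $R_t$. The request of $\sigma_Z$ is at most $t^4$, so she waits only if $A_t$ is not unanimous. Given $\theta$ and all the demands, unanimity fails with probability at most $32\epsilon_t/k$. Conditionally on $\theta$ and the demands up to and including the probe, these periods of the round thus contribute at most $C\sum_{t=m}^N\epsilon_t\,ER_t$.

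Let $a=k^2/512$. For $d>0$ we have $P(\xi_t\ge d)\le2e^{-atd^2}$. Indeed, if $d\sqrt t\ge16/k$, the event implies $|\hat u_t-u|\ge kd/32$ and Hoeffding's inequality applies. Otherwise the bound exceeds 1.

Comparison with integrals shows that
$$\sum_{t\ge1}d\,t^{-1/2}e^{-atd^2}\le C,\qquad \sum_{t\ge1}d^2e^{-atd^2}\le C .$$
For $t\le N$ and $0<d<1$, the quantity $\sqrt{\log t}$ is at most $\sqrt{\log N}$, and also at most $\sqrt{2\log(1/d)}+d\sqrt t$. Hence
$$\sum_{t=m}^N\epsilon_t\,d\,e^{-atd^2}\le C\sqrt{1+\log\min(N,1/d)} .$$
Setting $d=d_\theta(x)$ and integrating over $x$ gives $\sum_t\epsilon_tER_t\le Cg_N(\theta)\le C\nu$. Summed over rounds, the contribution is at most $C\,ET$.

[*Step 6: Conclusion.*] Steps 3 to 5 account for every period. Since $W\ge1$, Hölder's inequality with (8) and (10) gives
$$\Delta_n(\pi)\le C\,E[TW^{1/4}]\le C\,(ET^{4/3})^{3/4}(EW)^{1/4}\le C(1+D)^{1/4}.$$
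Taking the supremum over $n$ and $\pi$ proves (6). ∎

## 4 The Effect of the Horizon on the Price of Information

### 4.1 A Safety Factor That Does Not Depend on the Horizon

Part ii) of Theorem B covers gamma, Weibull and lognormal demand with known shape and unknown scale. It also covers uniform demand on $[0,\theta]$ and shifts of a log-concave density. The prior may be discrete, continuous or singular, provided $s<\infty$.

Every posterior is again a prior, so the theorem applies at every decision epoch. For these families, backward induction may be restricted to orders between the current myopic level and the current value of $\mu+Cs$, however many periods remain.

### 4.2 The Policy Dependent Penalty

Let $I(y)$ be the optimal expected cost of periods $2,\ldots,N$ after a first order $y$. It is non-increasing in $y$. For $N=2$, Ding and Puterman write the optimality condition as a newsvendor equation with penalty $p+i(y)$, where
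$$i(y)\,[1-M(y)]=-I'(y).$$
Define $i$ by the same formula for any $N$. An order of zero reveals nothing, and no order reveals more than the demand. Hence
$$\int_0^\infty i(y)\,[1-M(y)]\,dy\le I(0)-\inf_yI(y)\le(p-h)\,\Delta_{N-1}(\pi).$$
For unimodal likelihood ratio families, the right side is at most $C(p-h)s$. A longer horizon can shift the information penalty among inventory levels, but its weighted total stays bounded.

The economic reason is Proposition 1. Under (5), two parameters cannot differ much in the upper tail unless they also differ at ordinary stock levels. Routine sales then substitute for a large order, and patience gives the newsvendor time to collect them.

## 5 Examples

In both examples a rare large demand carries information that ordinary sales supply only slowly. The main task is to show that it is optimal to look for that demand in the very first period. We consider deterministic policies without loss of generality.

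**Example 1** (Theorem A ii)). Let $\delta>0$ be a constant chosen below, let $N$ be large, and put
$$\epsilon=N^{-1/2},\qquad Y=\delta N^{1/6},\qquad q=Y^{-2},\qquad \eta=q\epsilon/20 .$$
The values $\theta=\pm1$ are equally likely. Demand has mass $k-\theta\epsilon$ spread uniformly on $[0,\eta]$, and mass $1-k-q+\theta\epsilon$ spread uniformly on $[1,1+\eta]$. The remaining mass $q$ is uniform on the left half of $[Y,Y+\eta]$ if $\theta=-1$, and on the right half if $\theta=1$. For large $N$ we have $\mu,s\le2$. It suffices to show that every optimal first order exceeds $Y$.

Let $K_\theta=\rho(\theta,Y)/q\le\delta^3\sqrt N$. Ordering $Y+\eta$ until the large demand appears, and $y_\theta$ afterwards, gives
$$v_N\le EK_\theta+\epsilon/20. \tag{11}$$

Now take any policy whose first order is at most $Y$. Call a period *high* if its order exceeds $Y$, and *low* otherwise. A *success* is a high period with $X\ge Y$. Let $B$ be the event that no success occurs. Given $\theta$, the expected number of high periods up to and including the first success is $P_\theta(B^c)/q$. The high periods therefore contribute regret at least $EK_\theta-\delta^3\sqrt N\,P(B)$.

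Let $\mathcal G_t$ be generated by $\min(X_i,Y)$ for $i\le t$. Up to the first success, the order in period $t$ is $\mathcal G_{t-1}$-measurable. The martingale $\phi_t=P(\theta=1|\mathcal G_t)$ has increments of size at most $C_0\epsilon$, where $C_0$ depends only on $k$. Let $\tau$ be the first $t$ at which a success occurs, or $|\phi_t-\frac12|>\frac14$, or $t=N$. Let $L\ge1$ be the number of low periods up to $\tau$. Since $\rho(1,y)+\rho(-1,y)\ge\epsilon(1-\eta)$ for all $y$, these periods contribute at least $\epsilon\,EL/5$.

It remains to bound $P(B)$. Let $t_0=\lfloor1/(8C_0\epsilon)\rfloor$, so that $|\phi_t-\frac12|\le\frac18$ for $t\le t_0$. We have $P(\tau-L>i)\le(1-q)^i$, and $qt_0$ is of order $N^{1/6}$. So for large $N$,
$$E(\tau-t_0)^+\le EL+(1-q)^{t_0}/q\le2EL .$$
On $B$, either $\tau=N$ or $|\phi_\tau-\phi_{\min(\tau,t_0)}|\ge1/8$. Markov's inequality and the orthogonality of martingale increments give
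$$P(B)\le\Big(\frac1{N-t_0}+64C_0^2\epsilon^2\Big)E(\tau-t_0)^+\le\frac{C_1\,EL}{N},$$
where $C_1$ depends only on $k$. Choose $\delta^3=1/(10C_1)$. The regret of the policy is then at least $EK_\theta+\epsilon/10$, so by (11) it is not optimal. ∎

**Example 2** (Theorem A iii)). Let $\theta$ be uniform on $[0,1]$. For $j\ge1$ put
$$Y_j=2^{j+1},\qquad q_j=(1-k)8^{-j},\qquad \eta_j=q_j/j .$$
Let $\Gamma=1-\sum_jq_j$ and $a_\theta=k(1+\theta)/4$. Demand has density $a_\theta$ on $[0,1)$ and density $\Gamma-a_\theta\ge1/2$ on $[1,2)$. *Block* $j$ is the interval $[Y_j,Y_j+\eta_j]$, divided into $n_j$ equal cells. Demand has mass $q_j$ spread uniformly on the cell containing $Y_j+\eta_j\theta$.

Here $s<\infty$. The set $\{d_\theta<\kappa/2\}$ lies in $[1,2]$, so $g_\infty$ is bounded. Thus the example also shows that (5) cannot be dropped from Theorem B iii). For $y\in[1,2]$, the regret lies between $(y-y_\theta)^2/4$ and $(y-y_\theta)^2/2$. Also $|dy_\theta/d\theta|$ is bounded above and away from zero.

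We choose the $n_j$ inductively. Given $n_1,\ldots,n_{j-1}$, let $\mathcal G_t$ be generated by the first $t$ demands, with each demand in a block $i\ge j$ replaced by $Y_i$. Put
$$e_t=\min_yE[\rho(\theta,y)\,|\,\mathcal G_{t-1}]\ge\tfrac14\operatorname{Var}(y_\theta|\mathcal G_{t-1}).$$
The law of $(e_t)$ does not depend on $n_j,n_{j+1},\ldots$, and $e_1>0$ does not depend on $j$.

Almost surely all blocks $i<j$ are eventually visited. From then on, the posterior of $a_\theta/\Gamma$ is the usual beta posterior of a Bernoulli parameter, truncated to a fixed interval with the true value in its interior. Its variance is asymptotic to a positive multiple of $1/t$. Hence $\sum_te_t=\infty$ almost surely.

Let $K_\theta=\rho(\theta,Y_j)/q_j$, $K=Y_j/q_j\ge K_\theta$ and $Q=jK^2$. Choose $N_j$ so that $P(\sum_{t\le N_j}e_t<Q)\le1/Q$, and set $n_j=jN_j$. Ordering $Y_j+\eta_j$ until a demand falls in block $j$ locates $\theta$ to within $1/n_j$. Therefore
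$$v_{N_j}\le EK_\theta+C/j. \tag{12}$$

Take an optimal policy for horizon $N_j$. A *success* is now a period in which the demand lies in a block $i\ge j$ and the order exceeds $Y_i$. Let $B$ be the event of no success. Up to the first success, the order in period $t$ is $\mathcal G_{t-1}$-measurable, so
$$v_{N_j}\ge E\Big[1_B\sum_{t\le N_j}e_t\Big]\ge Q\,P(B)-1 .$$
With (12), this gives $K\,P(B)\le C/j$.

An order in $(Y_j,Y_{j+1}]$ succeeds with probability $q_j$ and has regret at least $\rho(\theta,Y_j)$. A larger order succeeds with probability at most $2q_j$, and by convexity has regret at least $2\rho(\theta,Y_j)$. So the orders above $Y_j$ contribute at least $EK_\theta-K\,P(B)\ge EK_\theta-C/j$. A first order of at most $Y_j$ would add $e_1$ to this, contradicting (12) for large $j$. Hence $y^*(N_j,\pi)>Y_j$ for all large $j$. ∎

## 6 Conclusion

For continuous demand with finite predictive variance, the optimal order can lie of order $N^{1/6}$ standard deviations above the mean, and this rate is sharp. For unimodal likelihood ratio families, both this distance and the value of an uncensored observation are at most a constant multiple of the standard deviation, uniformly in the prior and the horizon. We have not settled the following questions.

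i) Is the factor $\sqrt{1+\log N}$ needed under (5) alone? We have no matching example. It enters our proof through the confidence level in (7).

ii) What is the best constant in Theorem B ii)? The one produced by the proof is far too large for numerical use.

iii) Do the results extend to discrete demand, or to stock that is carried over?
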